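# A short proof that the NIP formulas of arithmetic are undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao (2018) proved that the set of NIP formulas of arithmetic is undecidable and computes the second Turing jump of the empty set. This paper derives the theorem from one observation: for any sentence $\sigma$, the formula "$\neg\sigma$ and $x$ divides $y$" is NIP exactly when $\sigma$ is true. The proof enumerates no hypotheses and uses no completeness theorem for index sets. It also gives a stronger conclusion, since it shows that the NIP formulas compute all of true arithmetic.

---

One version of the problem of induction asks how we can recognize the occasions on which generalizing from a sample is reliable. Harman and Kulkarni (2012) find an answer in statistical learning theory: the hypotheses under consideration should have finite Vapnik-Chervonenkis (VC) dimension. Zhao (2018) objects that no algorithm can check this condition, even in the limit. The objection rests on a theorem about formulas of arithmetic, and my aim is to simplify its proof.

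Section 1 recalls the relevant notions from learning theory. Section 2 states the theorem and compares the new argument with earlier ones. Section 3 considers what the argument tells us about the theorem. Appendix A contains the whole proof. Appendix B contains two supplements on which that proof does not depend.

## 1 Statistical learning theory

Identify a binary hypothesis with the set of individuals it classifies as positive. A hypothesis set $\mathcal H$ *shatters* a finite set $A$ if every subset of $A$ has the form $h\cap A$ with $h\in\mathcal H$. The *VC dimension* of $\mathcal H$ is the supremum of the sizes of the finite sets it shatters. Over a countable domain, finite VC dimension guarantees that error rates on independent random samples converge to the true error rates, uniformly over $\mathcal H$.

A formula $\varphi(x,y)$ of arithmetic describes a hypothesis set with one hypothesis for each parameter $b\in\mathbb N$, namely

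$$h_b=\{a\in\mathbb N:\mathbb N\models\varphi(a,b)\}.$$

Model theorists call $\varphi$ *NIP* when this hypothesis set has finite VC dimension. The connection between the two subjects is due to Laskowski (1992).

Two examples are all we need. A formula that never holds has VC dimension $0$. The formula "$x$ divides $y$" has infinite VC dimension, because it shatters every finite set of primes. The second example is a standard one (Simon, 2015, Example 2.4).

## 2 Finiteness of VC dimension is as hard as truth

The result to be proved is Theorem 1 of Zhao (2018).

**Theorem 1.** *Let $\mathcal D$ be the set of NIP formulas $\varphi(x,y)$ in the language of arithmetic with addition and multiplication. Then $\mathcal D$ computes $\emptyset^{(2)}$, and hence is undecidable.*

The earlier proofs of this lower bound go through $Fin=\{e:W_e\text{ is finite}\}$, where $W_e$ is the $e$-th computably enumerable set. Zhao uses the first $2^l$ elements of $W_e$ as names for the binary strings of length $l$, and then estimates the sizes of shattered sets. Schaefer (1999, Theorem 4.1) had used $Fin$ to show that finite VC dimension is $\Sigma_2$-complete for computable hypothesis sets. Sterkenburg (2022), who reports that Schaefer cites a 1990 thesis by Wehner, gives the shortest version of this argument that I know. Calvert (2015) proves $\Sigma_3$-completeness in a different setting, where hypotheses are $\Pi^0_1$ classes.

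There are also direct arguments for undecidability alone. Caro (2021) reduces the halting problem to finiteness of VC dimension, and Sterkenburg (2022) gives a general argument based on the theorem of Rice (1953). These two arguments do not reach $\emptyset^{(2)}$.

A proof of Theorem 1 by way of $Fin$ has four ingredients:

1. a hypothesis set that grows as $W_e$ is enumerated, with an analysis of its VC dimension;
2. the theorem that every $\Sigma_2$ set reduces to $Fin$;
3. the fact that $\emptyset^{(2)}$ is $\Sigma_2$;
4. the definability of computable relations in arithmetic, which turns the hypothesis set into a formula.

The proof in Appendix A replaces the first ingredient with the two fixed examples of Section 1, and drops the second. From the last two it keeps only the consequence that some formula defines $\emptyset^{(2)}$. The entire construction is

$$\neg\sigma\ \wedge\ \exists z\,(x\cdot z=y),$$

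where the sentence $\sigma$ acts as a switch between the two examples.

Switching between a trivial object and a fixed nontrivial one is the idea behind Rice's theorem. The closest precedent I know is Caro (2021, Remark 2.10). Caro considers a hypothesis set that is trivial if a given formal system is consistent and contains all finite sets otherwise, and sets this definition aside on the ground that it is not a computable construction. That obstacle disappears when hypothesis sets are presented by formulas, because we can write $\sigma$ into a formula without finding out whether it is true. I have not seen Theorem 1 proved in this way, though an argument this short may be known informally.

The argument leads to the exact complexity of $\mathcal D$. Write $\mathrm{Th}(\mathbb N)$ for the set of true sentences of arithmetic.

**Proposition 2.** *The sets $\mathcal D$ and $\mathrm{Th}(\mathbb N)$ are many-one equivalent.*

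The earlier constructions have a virtue that Theorem 1 does not record: their hypothesis sets are effectively presented. We can recover this by bounding the quantifiers in the switch. Call a formula *bounded* if each of its quantifiers is bounded by a term, so that its instances can be evaluated by finite search.

**Proposition 3.** *The set of bounded formulas in $\mathcal D$ is $\Sigma_2$-complete.*

## 3 Conclusion

Theorem 1 depends on very little about VC dimension. The same proof applies to any property of definable relations that holds of the empty relation and fails of divisibility. What it exploits is the difficulty of telling which hypothesis set a formula describes.

For the problem of induction, the effective results of Schaefer and Zhao, and their counterpart in Proposition 3, are therefore the more telling ones. Even when every verdict of every hypothesis can be computed, finiteness of VC dimension remains as hard as $\emptyset^{(2)}$.

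## Appendix A

This appendix proves Theorem 1. Formulas are interpreted in $(\mathbb N,+,\cdot)$. I use numerals and $<$ freely, since they are definable there. The variables $x$ and $y$ are single variables; the theorem for tuples follows a fortiori.

A formula $\varphi(x,y)$ *shatters* a finite set $A\subseteq\mathbb N$ if for each $I\subseteq A$ there is $b_I\in\mathbb N$ with

$$\{a\in A:\mathbb N\models\varphi(a,b_I)\}=I.$$

It is *NIP* if the finite sets it shatters are bounded in size. This is the criterion used in Zhao's proof. By compactness, it is equivalent to the condition that no infinite set is shattered in a sufficiently saturated model of $\mathrm{Th}(\mathbb N)$ (Simon, 2015, Section 2.1).

**Lemma.** *For a sentence $\sigma$, let*

$$\theta_\sigma(x,y)\ :=\ \neg\sigma\wedge\exists z\,(x\cdot z=y).$$

*Then $\theta_\sigma$ is NIP if and only if $\sigma$ is true.*

*Proof.* If $\sigma$ is true, then $\theta_\sigma$ never holds, so it shatters no nonempty set. If $\sigma$ is false, then $\theta_\sigma$ says that $x$ divides $y$, so it shatters every finite set of primes: take $b_I=\prod_{p\in I}p$, with $b_\emptyset=1$. ∎

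**Theorem.** *The set $\mathcal D$ of NIP formulas computes $\emptyset^{(2)}$, and hence is undecidable.*

*Proof.* Fix a formula $\delta(v)$ defining $\emptyset^{(2)}$, and let $\bar e$ be the numeral for $e$. The formula $\theta_{\delta(\bar e)}$ is computable from $e$, and by the lemma it belongs to $\mathcal D$ if and only if $e\in\emptyset^{(2)}$. ∎

**The formula $\delta$.** That $\emptyset^{(2)}$ is definable is a textbook fact. For completeness, here is a derivation from the theorem that *every computable relation is definable in $(\mathbb N,+,\cdot)$* (Gödel, 1931; Kaye, 1991, Chapter 3). Zhao's proof also needs that theorem, in order to speak of $W_e$ in the language of arithmetic.

Let $H(e,c)$ say that $c$ codes a halting run of the $e$-th oracle machine on input $e$, with arbitrary answers to its queries. Let $Y(c,i)$ and $N(c,i)$ say that, in this run, the query $i$ receives the answer yes and no, respectively. These three relations are computable, hence definable. If $\alpha(i)$ defines a set, then its jump is defined by

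$$\exists c\,\Big(H(e,c)\wedge\forall i\,\big[(Y(c,i)\to\alpha(i))\wedge(N(c,i)\to\neg\alpha(i))\big]\Big).$$

Starting from $i\neq i$ and applying this twice gives $\delta$.

## Appendix B

**Proposition 2.** *The sets $\mathcal D$ and $\mathrm{Th}(\mathbb N)$ are many-one equivalent.*

*Proof.* The lemma reduces $\mathrm{Th}(\mathbb N)$ to $\mathcal D$. For the converse, code finite sets by binary expansions. The relations "$x\in s$" and "$|s|\le n$" are then computable, hence definable. Given $\varphi$, choose fresh variables $n,s,t$ and form the sentence

$$\exists n\,\forall s\,\Big(\forall t\,\exists y\,\forall x\,\big[x\in s\to(\varphi(x,y)\leftrightarrow x\in t)\big]\ \to\ |s|\le n\Big).$$

The antecedent says that $\varphi$ shatters the set coded by $s$. So this sentence, which is computable from $\varphi$, is true exactly when $\varphi$ is NIP. ∎

The next proof uses a sharper form of the definability theorem: *every computably enumerable relation is defined by a formula $\exists v\,\beta$ with $\beta$ bounded* (Kaye, 1991, Chapter 3). As in the constructions of Zhao and Caro, a point becomes available for shattering only after a finite check succeeds.

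**Proposition 3.** *The set of bounded formulas in $\mathcal D$ is $\Sigma_2$-complete.*

*Proof.* For bounded $\varphi$, the condition "$\varphi$ shatters some set of size $n$" is computably enumerable in the pair $(\varphi,n)$. Being NIP means that this fails for some $n$, which is a $\Sigma_2$ condition.

Now let $S$ be any $\Sigma_2$ set. By the result just quoted, there is a bounded formula $\beta$ with

$$e\notin S\iff\mathbb N\models\forall u\,\exists v\,\beta(\bar e,u,v).$$

From $e$ we can compute the bounded formula

$$\eta_e(x,y)\ :=\ \big(\forall u<x\ \exists v<y\ \beta(\bar e,u,v)\big)\ \wedge\ \exists z\le y\,(x\cdot z=y).$$

Suppose $e\in S$. Choose $u_0$ such that $\beta(\bar e,u_0,v)$ fails for every $v$. Then $\eta_e(a,b)$ implies $a\le u_0$. Every shattered set is therefore contained in $\{0,\dots,u_0\}$, and $\eta_e$ is NIP.

Suppose $e\notin S$, and let $A$ be a nonempty finite set of primes. For each $u<\max A$, choose $v_u$ satisfying $\beta(\bar e,u,v_u)$. Take a prime $q\notin A$ larger than all these $v_u$, and put $b_I=q\prod_{p\in I}p$ for $I\subseteq A$. For $a\in A$, the first conjunct of $\eta_e(a,b_I)$ holds because $b_I\ge q$, and the second holds exactly when $a\in I$. Thus every such $A$ is shattered, and $\eta_e$ is not NIP. ∎

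## Bibliography

Calvert, W. (2015). PAC learning, VC dimension, and the arithmetic hierarchy. *Archive for Mathematical Logic*, 54:871–883.

Caro, M. C. (2021). Undecidability of learnability. arXiv:2106.01382. Also circulated as *From undecidability of non-triviality and finiteness to undecidability of learnability*; the numbering cited here follows the version with the shorter title.

Gödel, K. (1931). Über formal unentscheidbare Sätze der Principia Mathematica und verwandter Systeme I. *Monatshefte für Mathematik und Physik*, 38:173–198.

Harman, G. and Kulkarni, S. (2012). *Reliable Reasoning: Induction and Statistical Learning Theory*. MIT Press.

Kaye, R. (1991). *Models of Peano Arithmetic*. Oxford University Press.

Laskowski, M. C. (1992). Vapnik-Chervonenkis classes of definable sets. *Journal of the London Mathematical Society*, 45(2):377–384.

Rice, H. G. (1953). Classes of recursively enumerable sets and their decision problems. *Transactions of the American Mathematical Society*, 74(2):358–366.

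Schaefer, M. (1999). Deciding the Vapnik-Červonenkis dimension is $\Sigma_3^p$-complete. *Journal of Computer and System Sciences*, 58(1):177–182.

Simon, P. (2015). *A Guide to NIP Theories*. Lecture Notes in Logic. Cambridge University Press.

Sterkenburg, T. F. (2022). On characterizations of learnability with computable learners. *Proceedings of Machine Learning Research*, 178:3365–3379.

Zhao, K. (2018). A statistical learning approach to a problem of induction. Draft of December 7, 2018. PhilSci-Archive, item 15422.
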